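\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{The Value of a Linear Treatment Effect\\ in Regression Discontinuity Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially linear regression discontinuity (PLRD) inference combines a bound on third derivatives with the assumption that the treatment effect is linear in the running variable. We ask how much precision the second assumption can deliver. In the Gaussian white noise model, take any bounded, compactly supported design density that does not increase away from the cutoff. We prove that, at every noise level and derivative bound, any estimator that relies on a linear effect is matched by one that does not, with no more worst-case bias and at most $3/2$ times the worst-case standard deviation. The constant is sharp. For a sampled design whose density is bounded above and below on an interval and continuous at the cutoff, and for a fixed derivative bound, the assumption shortens optimal bias-aware intervals by between 13\% and 16\% in large samples. Irregular designs behave differently. With bounded regression functions, Gaussian noise and any bounded running variable, a minimax rate exponent $a$ under a linear effect guarantees the exponent $2a/(3-2a)$ without it. Discrete distributions attain this bound, so the exponent can fall from $3/7$ to $2/5$.
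\end{abstract}

\section{Introduction}

Applied work with regression discontinuity designs (RDDs) usually fits unrelated curves on the two sides of the cutoff. \citet{GIW} propose to tie the curves together. Their PLRD method bounds the third derivative of the conditional response by a constant $B$, takes the treatment effect to be linear in the running variable, and computes the minimax linear estimator for the resulting class. Linearity appears to matter a great deal in their experiments. Removing it multiplies the average interval width by a factor between $1.00$ and $1.98$ across twelve calibrated designs, and by $1.66$ on pure noise.

A researcher who is unsure about linearity needs to know what it is worth. How much precision can any estimator extract from this assumption, and how much additional data would make it unnecessary? The theory in \citet{GIW} does not settle this. It gives the rate $n^{-3/7}$, which local quadratic regression attains without restricting the effect.

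Our main result is a sharp answer for designs whose density does not increase away from the cutoff. In the white noise model for such a design, \emph{a linear effect is never worth more than multiplying the sample size by $9/4$}. This holds at every sample size and every $B$, and it covers the bias and variance of nonlinear as well as linear estimators. We complement it with a much smaller large-sample value for regular designs, and with the largest possible change of rate over all distributions of a bounded running variable. Table~\ref{tab:summary} collects the findings.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Design & Cost of dropping the linear effect & Result\\
\midrule
White noise, density peaked at the cutoff, any $n,B$ & width ratio at most $3/2$ (sharp) & Theorem~\ref{thm:main}\\
Sampled from a regular density, $B$ fixed, $n\to\infty$ & width ratio in $(1.15,\,1.19)$ & Theorem~\ref{thm:sample}\\
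Any bounded design, bounded regression function & exponent $a$ to at least $\frac{2a}{3-2a}$ (sharp) & Theorem~\ref{thm:rate}\\
\bottomrule
\end{tabular}
\caption{The value of a linear treatment effect under Gaussian noise and a common bound on third derivatives. Widths are those of the shortest bias-aware intervals.}
\label{tab:summary}
\end{table}

Two qualifications apply. We compare worst-case performance at a common value of $B$, which is the criterion that PLRD optimizes once $B$ has been chosen. We do not compare rules for estimating $B$. Also, the factor $3/2$ needs a condition on the design: Theorem~\ref{thm:rate} shows that for general designs the gain can grow like a power of $n$.

\section{The Efficiency Bound}\label{sec:bound}

Place the cutoff at $0$, and let $\mu_0$ and $\mu_1$ be the conditional means of the potential outcomes. The observed regression function $m$ equals $\mu_1$ on $[0,\infty)$ and $\mu_0$ on $(-\infty,0)$. The target is $\tau(m)=\mu_1(0)-\mu_0(0)$.

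\begin{assumption}\label{as:smooth}
The functions $\mu_0''$ and $\mu_1''$ are $B$-Lipschitz, where $B>0$.
\end{assumption}

\begin{assumption}\label{as:linear}
The function $\mu_1-\mu_0$ is affine.
\end{assumption}

Let $\cU_B$ be the class of functions $m$ allowed by Assumption~\ref{as:smooth}, and $\cL_B$ the subclass allowed by both assumptions. PLRD optimizes its weights over $\cL_B$. An affine effect absorbs any jump in level and slope, so
\begin{equation}\label{eq:classes}
\cL_B=\{m\in\cU_B:\ m''(0+)=m''(0-)\}.
\end{equation}

A \emph{design} is a finite measure $\nu$ with bounded support. We observe the Gaussian process $Y(\gamma)$, $\gamma\in L^2(\nu)$, with mean $\langle\gamma,m\rangle_\nu$ and covariance $\langle\gamma_1,\gamma_2\rangle_\nu$. The variables $Y(\gamma)$ are the linear estimators. Observations $Y_i\sim\mathcal N(m(X_i),\sigma^2)$ at given points correspond to $\nu=\sigma^{-2}\sum_i\delta_{X_i}$. The white noise model with sample size $n$, running variable density $\pi$ and conditional variance $\sigma^2(x)$ corresponds to the density $w=n\pi/\sigma^2$.

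Call $\nu$ \emph{peaked} if it has a bounded density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. The density may be asymmetric and may jump at the cutoff.

A pair $(b,s)$ is \emph{attainable} over a class $\cF$ if some estimator, linear or not, has absolute bias at most $b$ and standard deviation at most $s$ at every $m\in\cF$. A linear estimator then attains the same pair (Lemma~\ref{lem:dual}). Let $Q(b,s)$ be either $\sqrt{b^2+s^2}$ or the $1-\alpha$ quantile of $|b+sZ|$, where $Z\sim\mathcal N(0,1)$ and $0<\alpha\le1/2$. Both criteria are continuous, homogeneous of degree one, nondecreasing in each argument and positive away from the origin. Put
\[
R(\cF,\nu)=\inf\{Q(b,s):\ (b,s)\text{ is attainable over }\cF\}.
\]
This is the minimax root mean squared error of linear estimators, or the half-width of the shortest bias-aware interval, according to the choice of $Q$.

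\begin{theorem}\label{thm:main}
Let $\nu$ be peaked and $B>0$. If $(b,s)$ is attainable over $\cL_B$, then $(b,\frac32s)$ is attainable over $\cU_B$ by a linear estimator. Consequently,
\begin{equation}\label{eq:main}
R(\cU_B,\tfrac94\nu)\le R(\cL_B,\nu)
\qquad\text{and}\qquad
R(\cU_B,\nu)\le\tfrac32\,R(\cL_B,\nu).
\end{equation}
None of these constants can be lowered, even for the uniform design on $[-1,1]$.
\end{theorem}

The constants in \eqref{eq:main} are approached as $B\to0$, when the comparison is between a quadratic and a linear fit on each side. The theorem says that no other peaked design, and no trade-off between bias and variance, is more favorable to Assumption~\ref{as:linear} than this parametric case. The next result passes to sampled designs.

\begin{theorem}\label{thm:sample}
Let $X_1,X_2,\dots$ be i.i.d.\ on $[-1,1]$, with a density $\pi$ bounded away from zero and infinity there, and let $\nu_n=\sigma^{-2}\sum_{i\le n}\delta_{X_i}$. Write $\rho_n(B)=R(\cU_B,\nu_n)/R(\cL_B,\nu_n)$.
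\begin{enumerate}
\item[(a)] If $\pi$ is peaked, then $\sup_{0<B\le\bar B}\rho_n(B)\le\frac32+o_p(1)$ for every finite $\bar B$.
\item[(b)] If $\pi$ is continuous at $0$ and $B>0$ is fixed, then $1.15<\rho_n(B)<1.19$ with probability tending to one.
\end{enumerate}
\end{theorem}

\subsection{Discrete and irregular running variables}

Now let $X_i$ be i.i.d.\ from an arbitrary distribution $P$ on $[-1,1]$, and let $Y_i=m(X_i)+Z_i$ with independent standard normal errors. Let $\cU^*$ and $\cL^*$ consist of the members of $\cU_1$ and $\cL_1$ with $|m|\le1$ on $[-1,1]$. For either class $\cF$, define
\[
r_n(\cF)=\inf_{\hat\tau}\sup_{m\in\cF}\big(\E_m(\hat\tau-\tau(m))^2\big)^{1/2},
\qquad
a(\cF)=\sup\{a:\ r_n(\cF)=O(n^{-a})\},
\]
where the infimum is over all estimators for the given $P$. Write $a_U=a(\cU^*)$ and $a_L=a(\cL^*)$.

\begin{theorem}\label{thm:rate}
For every $P$,
\[
\frac{2a_L}{3-2a_L}\le a_U\le a_L\le\frac12 .
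\]
For every $a\in(0,1/2)$ there is a symmetric, countably supported $P$ with $a_L=a$ and $a_U=2a/(3-2a)$.
\end{theorem}

In particular, there is a running variable for which a linear effect gives the rate $n^{-3/7}$, while without it the error is at least $n^{-2/5-o(1)}$ along a sequence of sample sizes. The factor $3/2$ appears here too: for $a_L>0$, the first inequality reads $1/a_U-2\le\frac32(1/a_L-2)$.

\section{Relationship to Existing Results}

Estimators that share one smooth curve across the cutoff predate PLRD. \citet{Porter} studies a partially linear estimator and the optimal rate for RDDs, and \citet{Yu} allows for jumps in derivatives. These papers compare the asymptotic behavior of particular estimators. Theorem~\ref{thm:main} compares everything attainable in the two models, without taking a limit. We know of no earlier sharp bound of this kind.

Our framework is that of \citet{Donoho} and \citet{Low}, which was brought to RDDs by \citet{AK18} and \citet{IW}. The efficiency bounds of \citet{AK18} are the closest in spirit. They show that an interval that must cover over a large symmetric convex class cannot be much shorter at its smoothest members. They do not limit a procedure that gives up coverage outside a subclass, as one that imposes Assumption~\ref{as:linear} does. For that, one has to compare the moduli of continuity of two different classes.

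For a bounded second derivative and a flat design, the modulus problem was solved by \citet{Zhao} in the interior and by \citet{Gao} at a boundary. Even there, the extremal function is a spline with infinitely many knots. We work with a third derivative and an arbitrary monotone density, and obtain the sharp comparison without solving either extremal problem. The proof borrows two tools. One is the isometry associated with Hardy's averaging operator \citep{BHS,KMP}. The other is the monotonicity of the number of sign changes in a cyclic system of differential equations \citep{MPS}. We prove the versions that we need.

Theorem~\ref{thm:sample}(b) uses the rescaling argument of \citet{DonohoLow}, which \citet{AK20} apply to compare kernels within one class. \citet{Gaiffas} derives pointwise rates for degenerate design densities under regular variation and related conditions. Theorem~\ref{thm:rate} imposes no regularity on the design, and its reduction to a modulus follows \citet{DonohoLiu}.

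\section{Revisiting the Ablation Study}

The pure-noise experiment of \citet{GIW} has a uniform running variable, so its population design is peaked. The reported average widths are $1.678$ without Assumption~\ref{as:linear} and $1.011$ with it. Their ratio, $1.66$, exceeds what Theorem~\ref{thm:main} permits at any common $B$, and is far above the range in Theorem~\ref{thm:sample}(b).

There is no contradiction. The experiment uses $500$ sampled points and cross-fitting, and its two arms estimate $B$ from different pilot regressions. The last difference is large. In $L^2[0,1]$, the squared distance of $x^3$ from the quadratics is $1/2800$, while its squared distance from the affine functions is $9/700$. In the uniform design, a cubic coefficient fitted on one side therefore has $2\cdot\frac9{700}\cdot2800=72$ times the variance of the shared coefficient fitted by PLRD. On pure noise, both coefficients consist entirely of sampling error. This suggests that part of the reported gain comes from a smaller estimate of $B$. We have not run simulations to measure that part.

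\section{Formal Results}\label{sec:formal}

This section states the three steps behind Theorem~\ref{thm:main}; proofs are in the appendices. The first is a known duality \citep{Donoho,Low}.

\begin{lemma}\label{lem:dual}
Let $\cF$ be convex with $\cF=-\cF$. A pair $(b,s)$ is attainable over $\cF$ if and only if
\begin{equation}\label{eq:dual}
\tau(m)\le b+s\|m\|_\nu\quad\text{for all }m\in\cF,
\end{equation}
and it is then attained by a linear estimator.
\end{lemma}

By \eqref{eq:classes} and \eqref{eq:dual}, it is enough to remove the curvature at the cutoff from any function while controlling its norm. Write $\|f\|_w^2=\int_0^\infty f^2w$.

\begin{proposition}\label{prop:compare}
Let $w\ge0$ be bounded and nonincreasing on $[0,\infty)$, with bounded support. If $f''$ is $B$-Lipschitz, there is a function $g$ such that $g''$ is $B$-Lipschitz and
\[
g(0)=f(0),\qquad g''(0)=0,\qquad \|g\|_w\le\tfrac32\|f\|_w .
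\]
\end{proposition}

A natural candidate for $g$ is
\begin{equation}\label{eq:T}
Tf(x)=\frac32\Big(5\int_0^1u^2f(ux)\,du-f(x)\Big).
\end{equation}
It has the three displayed properties, but its third derivative is only bounded by $\frac{11}4B$. We show that the least favorable function, which does respect the bound $B$, has a norm no larger than that of $Tf$.

To define this function, take $w$ right-continuous, positive on $[0,L)$ and zero afterwards. Let $\cG$ be the set of functions on $[0,L]$ with $g(0)=1$, $g''(0)=0$ and $g''$ $B$-Lipschitz. Let $g$ minimize $\|g\|_w$ over $\cG$, and put
\begin{equation}\label{eq:psi}
\psi(t)=-\frac12\int_t^L(x-t)^2g(x)w(x)\,dx .
\end{equation}
Up to a constant factor, $\psi$ is the kernel that maps a third derivative to the bias of the optimal weights. It may change sign many times. The main technical step shows that its first arch is monotone and carries at least 70\% of its mass, whatever $w$ and $B$ are.

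\begin{proposition}\label{prop:arch}
We have $\psi(0)>0$. If $t_1\le L$ is the first zero of $\psi$, then $\psi$ is nonincreasing on $[0,t_1]$, and
\[
I_1=\int_0^{t_1}\psi\quad\text{and}\quad I_2=\int_{t_1}^L|\psi|
\qquad\text{satisfy}\qquad 7I_2\le3I_1 .
\]
\end{proposition}

\section{Extensions}

Strengthening Assumption~\ref{as:linear} to a constant effect gains nothing when $\nu$ has a symmetric density. Indeed, the odd part $(m(x)-m(-x))/2$ of any $m\in\cL_B$ has the same jump, no larger norm, and no jump in its first two derivatives. By Lemma~\ref{lem:dual}, the two models have the same attainable pairs. For symmetric peaked designs, Theorem~\ref{thm:main} thus bounds the value of ruling out effect heterogeneity altogether.

If the design density satisfies $w_0\le w\le\Lambda w_0$ for a peaked $w_0$, applying Proposition~\ref{prop:compare} to $w_0$ gives the first assertion of Theorem~\ref{thm:main} with the factor $\frac32\sqrt\Lambda$.

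Larger gains are available under more smoothness. Replace Assumption~\ref{as:smooth} by a $B$-Lipschitz derivative of order $k-1$, and Assumption~\ref{as:linear} by a polynomial effect of degree at most $d$. Let $C_{k,d}$ be the smallest factor that can replace $3/2$ in the first assertion of Theorem~\ref{thm:main}, for all peaked designs and all $B$.

\begin{proposition}\label{prop:general}
For integers $0\le d\le k-2$,
\[
\frac{k}{d+1}\le C_{k,d}\le k^{1/k}\,\frac{k}{d+1}.
\]
\end{proposition}

The ratio of the two bounds tends to one as $k\to\infty$, uniformly in $d$. Theorem~\ref{thm:main} shows that the lower bound is exact for $(k,d)=(3,1)$. We do not know whether it is exact in general.

\appendix

\section{Proofs of the Main Results}

We use two identities repeatedly. First, suppose that $K''$ and $f''$ are Lipschitz on $[0,L]$ and that $K,K',K''$ vanish at $L$. Three integrations by parts give
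\begin{equation}\label{eq:parts}
\int_0^LK'''f=-K''(0)f(0)+K'(0)f'(0)-K(0)f''(0)-\int_0^LKf'''.
\end{equation}
Second, put $A_jf(x)=\int_0^1u^jf(ux)\,du$ and $S_jf=(2j+1)A_jf-f$. Since $x(A_jf)'=f-(j+1)A_jf$, differentiation in $t$ verifies that
\begin{equation}\label{eq:hardy}
\int_0^t(S_jf)^2=\int_0^tf^2-(2j+1)\,t\,\big(A_jf(t)\big)^2 .
\end{equation}
A nonincreasing weight is a mixture of indicators of intervals $[0,t)$. Hence $\|S_jf\|_w\le\|f\|_w$ for every such weight.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $m\in\cU_B$. Apply Proposition~\ref{prop:compare} on each side of the cutoff and join the two resulting functions. This gives $\tilde m$ with $\tau(\tilde m)=\tau(m)$ and $\|\tilde m\|_\nu\le\frac32\|m\|_\nu$. Both one-sided second derivatives of $\tilde m$ vanish at $0$, so $\tilde m\in\cL_B$. If $(b,s)$ is attainable over $\cL_B$, Lemma~\ref{lem:dual} yields
\[
\tau(m)=\tau(\tilde m)\le b+s\|\tilde m\|_\nu\le b+\tfrac32s\|m\|_\nu=b+s\|m\|_{9\nu/4}.
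\]
A second use of Lemma~\ref{lem:dual}, together with $Q(b,\frac32s)\le\frac32Q(b,s)$, proves the upper bounds.

For sharpness, let $\nu$ be Lebesgue measure on $[-1,1]$ and $\gamma(x)=\sign(x)(4-6|x|)$, so that $\|\gamma\|_\nu^2=8$. For $m\in\cL_B$, the function $f(x)=m(x)-m(-x)$ on $x>0$ has $f(0+)=\tau(m)$, $f''(0+)=0$ and $|f'''|\le2B$. Apply \eqref{eq:parts} with $K(t)=(1-t)^3(1+3t)/12$, for which $K'''=4-6t$ and $\int_0^1K=1/30$. It shows that $(B/15,\sqrt8)$ is attainable over $\cL_B$.

On the other hand, $\cU_B$ contains every multiple of $\sign(x)(1-4|x|+\frac{10}3x^2)$, a function with jump $2$ and squared norm $2/9$. By \eqref{eq:dual}, every pair attainable over $\cU_B$ has $s\ge\sqrt{18}=\frac32\sqrt8$. This proves sharpness of the first assertion, and letting $B\to0$ proves sharpness of \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}

If $f(0)=0$ or $w=0$ almost everywhere, a constant function works. Otherwise, divide $f$ by $f(0)$ and $B$ by $|f(0)|$, so that $f(0)=1$. Let $g$ and $\psi$ be as in Section~\ref{sec:formal}, and extend $g$ beyond $L$ by its quadratic Taylor polynomial.

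The operator in \eqref{eq:T} is $T=\frac32S_2$. Thus $Tf(0)=1$ and $\|Tf\|_w\le\frac32\|f\|_w$. Also,
\[
(Tf)''(x)=\frac32\int_0^15u^4\big(f''(ux)-f''(x)\big)\,du ,
\]
which implies
\begin{equation}\label{eq:Tbounds}
|(Tf)''(x)|\le\tfrac14Bx,\qquad |(Tf)'''|\le\tfrac32\big(\tfrac56+1\big)B=\tfrac{11}4B .
\end{equation}
We have $\psi'''=gw$. By Lemma~\ref{lem:sign}, $\psi'(0)=0$ and $\psi g'''=B|\psi|$. So \eqref{eq:parts}, applied to $\psi$ and $Tf-g$, gives
\[
\langle g,Tf-g\rangle_w=B(I_1+I_2)-\int_0^L\psi\,(Tf)'''.
\]
Since $\psi$ is nonincreasing on $[0,t_1]$ and vanishes at $t_1$,
\[
\int_0^{t_1}\psi\,(Tf)'''=\int_0^{t_1}(-\psi')(Tf)''\le\frac B4\int_0^{t_1}x\,(-\psi'(x))\,dx=\frac B4I_1 .
\]
By \eqref{eq:Tbounds}, the integral over $[t_1,L]$ is at most $\frac{11}4BI_2$. Proposition~\ref{prop:arch} now gives
\[
\langle g,Tf-g\rangle_w\ge\tfrac B4(3I_1-7I_2)\ge0 .
\]
By Cauchy--Schwarz, $\|g\|_w\le\|Tf\|_w\le\frac32\|f\|_w$. \qed

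\subsection{Proof of Proposition~\ref{prop:arch}}

Let $z=(\psi,\psi',\psi'',g,g',g'')$. By Lemma~\ref{lem:sign}, this vector, read cyclically, has exactly four sign changes wherever none of its entries vanishes.

\medskip\noindent\emph{Step 1: the first arch.}
Lemma~\ref{lem:sign} gives $\psi'(0)=0$ and $\psi''(0)<0$. Suppose that $\psi(0)\le0$. Just to the right of $0$ we would have $\psi<0$ and $g'''=-B$, so the signs of $z$ would be $(-,-,-,+,\pm,-)$. This has two changes. Hence $\psi(0)>0$.

On $(0,t_1)$ we have $\psi>0$ and $g''(x)=Bx>0$. Here $g$ is a cubic, so by Rolle's theorem each entry of $z$ has finitely many zeros. Away from these zeros, the possible sign patterns are
\begin{gather*}
(+,+,-,+,-,+),\quad(+,-,-,+,-,+),\quad(+,-,+,+,-,+),\\
(+,-,+,-,-,+),\quad(+,-,+,-,+,+).
\end{gather*}
We read off three facts.
\begin{itemize}
\item If $\psi'>0$, then $\psi''<0$. Since $\psi'(0)=0$, it follows that $\psi'\le0$ on $[0,t_1]$.
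\item If $g>0$, then $g'<0$. So there is $x_0\in(0,t_1]$ such that $g$ is positive and decreasing on $[0,x_0)$, and $g\le0$ on $(x_0,t_1]$.
\item If $g<0$, then $\psi''>0$.
\end{itemize}

If $t_1=L$, then $I_2=0$ and we are done. Assume $t_1<L$. Replace $g$, $\psi$ and $w$ by $g(t_1x)/(Bt_1^3)$, $\psi(t_1x)/(Bt_1^6)$ and $w(t_1x)$. This preserves all signs, the relation $\psi'''=gw$ and the ratio $I_2/I_1$. We may therefore take $t_1=B=1$, with $g(0)>0$ in place of $g(0)=1$. Then $g''(1)=1$. Put
\[
p=-\psi'(1)\ge0,\qquad q=\psi''(1),\qquad y=g(1),\qquad v=g'(1).
\]
Lemma~\ref{lem:turn} at $t=1$ gives
\begin{equation}\label{eq:vy}
v\ge-\tfrac12,\qquad y\le\tfrac14 .
\end{equation}

\noindent\emph{Step 2: an upper bound on $I_2$.}
Let $H=-\psi''g'+\psi'g''-|\psi|$. We have $g'''=\sign\psi$ where $\psi\neq0$, and $\psi'=0$ almost everywhere on $\{\psi=0\}$. Hence $H'=-wgg'$ almost everywhere. Since $H(L)=0$ and $w$ is nonincreasing,
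\begin{equation}\label{eq:H}
H(t)=\int_t^Lwgg'=\frac12\int_{(t,L]}\big(g(x)^2-g(t)^2\big)\,(-dw)(x)\ge-\frac12w(t)g(t)^2 .
\end{equation}
Put $E=\int_1^Lwg^2$. Integration by parts gives $\int_1^LH=qy+E-2I_2$, so \eqref{eq:H} implies $2I_2\le qy+\frac32E$. Next, the derivative of $\psi''g-\psi'g'+\psi g''$ is $wg^2+|\psi|$, so $E+I_2=-qy-pv$. Eliminating $E$ yields
\begin{equation}\label{eq:I2}
7I_2\le-3pv-qy .
\end{equation}

\noindent\emph{Step 3: a lower bound on $I_1$.}
Let $a=x_0^2/12$ and $\phi(x)=ax-x^3/6$. Integrating $\int_0^1\phi\psi'''$ by parts gives
\[
I_1=(\tfrac12-a)p+(\tfrac16-a)q+\int_0^1\phi\,gw .
\]
On $[0,x_0]$, the function $\phi$ is first positive and then negative, and it integrates to zero. Since $gw$ is nonincreasing there, $\int_0^{x_0}\phi\,gw\ge0$. On $(x_0,1]$, both $\phi$ and $g$ are nonpositive. Therefore
\begin{equation}\label{eq:I1}
I_1\ge\frac5{12}\,p+\Big(\frac16-\frac{x_0^2}{12}\Big)q .
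\end{equation}

\noindent\emph{Step 4: the case $x_0=1$.}
Here $v\le0$ and $g\ge y\ge0$ on $[0,1]$. Thus
\[
p+q=\int_0^1x\,g(x)w(x)\,dx\ge\tfrac12w(1)y\ge0 .
\]
By \eqref{eq:H} at $t=1$ and \eqref{eq:vy},
\[
p\le q|v|+\tfrac12w(1)y^2\le q|v|+\tfrac14(p+q).
\]
So $\frac34p\le(|v|+\frac14)q$. This forces $q\ge0$, and then $p\le q$ because $|v|\le\frac12$. By \eqref{eq:I2} and \eqref{eq:I1},
\[
7I_2\le\tfrac32p\le3\big(\tfrac5{12}p+\tfrac1{12}q\big)\le3I_1 .
\]

\noindent\emph{Step 5: the case $x_0<1$.}
Now $g<0$ just to the left of $1$, so $q\ge0$ by Step 1. Put $u=-y\ge0$ and $D=1-x_0$. Expanding $g(x_0)=0$ about $1$ gives
\begin{equation}\label{eq:u}
u=-vD+\tfrac12D^2-\tfrac16D^3\le D\big(\tfrac13-v\big).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
-v\le\tfrac5{12}-\tfrac12u .
\end{equation}
If $v\ge0$, this follows from $u\le\frac13$. Suppose that $v<0$, and put $e=v+\frac12\in[0,\frac12]$. By Lemma~\ref{lem:turn}, $\psi$ is negative between $1$ and its next zero $t_2$. Let $\bar g$ be the cubic that equals $g$ on $[1,t_2]$. Then
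\[
\bar g(2+r)=\bar g(2)+er-\tfrac16r^3,\qquad \bar g(2)=-u+v+\tfrac13 ,
\]
and \eqref{eq:claim} is equivalent to $-\bar g(2)\le e$.

If $t_2\le2$, Lemma~\ref{lem:turn} gives $t_2=L$, $\bar g(L)\ge0$ and $\bar g'(L)\ge0$. Since $\bar g$ is convex on $[L,2]$, we get $\bar g(2)\ge0$. If $t_2=2+r$ with $r>0$, then
\[
\bar g(2+r)\ge-\tfrac r2\max\{e-\tfrac12r^2,\,0\}.
\]
For $t_2=L$ this holds because $g(L)\ge0$. For $t_2<L$ it is Lemma~\ref{lem:turn}(b), applied to $(-g,-\psi)$ at $t_2$. Maximizing over $r$ gives
\[
-\bar g(2)\le\max\big\{er-\tfrac16r^3,\ \tfrac32er-\tfrac5{12}r^3\big\}\le\sqrt{6/5}\;e^{3/2}\le e ,
\]
which proves \eqref{eq:claim}.

Substituting \eqref{eq:claim} in \eqref{eq:u} gives $u\le D(\frac34-\frac12u)$, so
\[
u\le\frac{3D}{4+2D}=\frac12-\frac{x_0}{2+D}\le\frac12-\frac{x_0^2}4 .
\]
Also $-v\le\frac5{12}$. By \eqref{eq:I2} and \eqref{eq:I1}, $7I_2\le\frac54p+(\frac12-\frac14x_0^2)q\le3I_1$. \qed

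\subsection{Proof of Theorem~\ref{thm:sample}}

By Lemma~\ref{lem:transfer}, we may replace $\nu_n$ by the measure $\bar\nu_n$ with density $w=n\pi/\sigma^2$. Part (a) then follows from Theorem~\ref{thm:main}.

For (b), put $n_0=n\pi(0)/\sigma^2$, $h_n=(n_0B^2)^{-1/7}$ and $\eps_n=Bh_n^3=(n_0h_n)^{-1/2}$. Let $c_Q=\inf\{Q(b,s):bs^6=1\}$, which is positive. By homogeneity, the infimum of $Q$ subject to $bs^6=C$ is $c_QC^{1/7}$. We bound $C_n(\cF)=\{R(\cF,\bar\nu_n)/(c_Q\eps_n)\}^7$ from both sides.

\medskip\noindent\emph{Upper bounds.}
On $[0,1]$, let
\[
K_U(t)=-\tfrac12t^2(1-t)^4,\qquad K_L(t)=\tfrac1{18}(1-t)^4(1+4t+t^2).
\]
Both satisfy $K'(0)=0$ and $K''(0)=-1$, and $K_U(0)=0$. The pair $(\beta,V)=(\int|K|,\int(K''')^2)$ equals $(\frac1{210},\frac{72}7)$ for $K_U$ and $(\frac2{105},\frac{32}7)$ for $K_L$.

With $h=\lambda h_n$, use the weights $\gamma(x)=\sign(x)K'''(|x|/h)/(h\,w(x))$ on $[-h,h]$. Apply \eqref{eq:parts} to $m(hx)-m(-hx)$. It shows that the bias over the corresponding class is at most $2\beta\lambda^3\eps_n$. The standard deviation is $(\sqrt{2V/\lambda}+o(1))\eps_n$. Optimizing over $\lambda$ gives $\limsup C_n\le16\beta V^3$. Hence
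\[
\limsup C_n(\cU_B)<83,\qquad\limsup C_n(\cL_B)<29.2 .
\]

\noindent\emph{Lower bounds.}
On $[0,\infty)$, let
\[
f_U(x)=\tfrac16\big[2(6-x)_+^3-(7-x)_+^3\big],\qquad
f_L(x)=\tfrac16\big[2(7-x)_+^3-2(3-x)_+^3-(8-x)_+^3\big].
\]
Both satisfy $|f'''|\le1$, and $f_L''(0)=0$. The pair $(f(0),\int f^2)$ equals $(\frac{89}6,\frac{21893}{180})$ for $f_U$ and $(20,\frac{112507}{315})$ for $f_L$. Replace $f$ by $f(f(0)^{1/3}x)/f(0)$. Then $f(0)=1$, and $J=\int f^2$ is below $0.225$ for $f_U$ and below $0.329$ for $f_L$.

Take attainable pairs whose criterion is within $o(\eps_n)$ of $R(\cF,\bar\nu_n)$, and divide them by $\eps_n$. They form a bounded sequence; let $(b,s)$ be a limit point. Apply \eqref{eq:dual} to $m(x)=Bh^3\sign(x)f(|x|/h)$, where $h=\lambda h_n$. In the limit,
\[
2\lambda^3\le b+s\sqrt{2J\lambda^7}\qquad\text{for all }\lambda>0 .
\]
So $s>0$, and the choice $\lambda=72/(49Js^2)$ gives $bs^6\ge\frac27\{72/(49J)\}^3$. Hence
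\[
\liminf C_n(\cU_B)>79.5,\qquad\liminf C_n(\cL_B)>25.4 .
\]
Finally, $1.15^7<2.67<79.5/29.2$ and $83/25.4<3.37<1.19^7$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

\emph{Reduction to a modulus.}
Let $\omega_\cF(\delta)=\sup\{\tau(m):m\in\cF,\ \|m\|_P\le\delta\}$, and write $\omega_U,\omega_L$ for the two classes. Take $\delta=n^{-1/2}$. If $\|m\|_P\le\delta$, the Kullback--Leibler divergence between the samples under $m$ and under $0$ is at most $1/2$. Le Cam's two-point bound gives $r_n(\cF)\ge c\,\omega_\cF(\delta)$ for an absolute $c>0$.

Conversely, convexity gives $\tau(m)\le\omega_\cF(\delta)(1+\|m\|_P/\delta)$ on $\cF$. Lemma~\ref{lem:dual} then supplies $\gamma$ with $\|\gamma\|_P\le\omega_\cF(\delta)/\delta$ and $|\langle\gamma,m\rangle_P-\tau(m)|\le\omega_\cF(\delta)$ on $\cF$. Since $|m|\le1$, the estimator $n^{-1}\sum_i\gamma(X_i)Y_i$ has variance at most $2\omega_\cF(\delta)^2$. Therefore $r_n(\cF)\asymp\omega_\cF(n^{-1/2})$, and
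\[
a(\cF)=\sup\{a:\ \omega_\cF(\delta)=O(\delta^{2a})\text{ as }\delta\to0\}.
\]
The function $\delta\mathbf 1\{x\ge0\}$ shows that $\delta\le\omega_L(\delta)\le\omega_U(\delta)$ for $\delta\le1$. So $a_U\le a_L\le1/2$.

\medskip\noindent\emph{A pointwise construction.}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Let $F$ be a function on $[0,\infty)$ with $F(0)=1$ and $|F''|\le1$. We construct $G$ with
\begin{equation}\label{eq:G}
G(0)=1,\qquad G''(0)=0,\qquad|G'''|\le C,\qquad|G|\le3|F|,
\end{equation}
where $C$ is absolute. Put $A=-F'(0)$. If $A\le4$, then $F\ge\frac12$ on $[0,\frac1{10}]$, and $G(x)=\chi(10x)$ works.

If $A>4$, then $-\frac32A\le F'\le-\frac12A$ on $[0,\sqrt A]$. So $F$ has a zero $r\in[\frac2{3A},\frac2A]$, and on $[0,\sqrt A]$,
\[
|F(x)|\ge\tfrac A2|x-r|\ge\tfrac13|1-x/r| .
\]
Take $G(x)=(1-x/r)\chi(x/\sqrt A)$. Its third derivative is at most $(1+\frac32A^{3/2})A^{-3/2}\|\chi'''\|_\infty+\frac92\|\chi''\|_\infty$ in absolute value. This proves \eqref{eq:G}.

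\medskip\noindent\emph{The inequality.}
There is an absolute $M$ such that members of $\cU^*$ satisfy $|m''|\le M$ on $[-1,0)$ and $(0,1]$. Fix $\delta\le1$ and put $\eps=\omega_U(\delta)/4\le1$. Choose $m\in\cU^*$ with $\|m\|_P\le\delta$ and $\tau(m)\ge2\eps$. One of its one-sided limits at $0$ has absolute value at least $\eps$. Restrict $m$ to that side, reflect if necessary, and multiply by a number in $[-1,1]$, to obtain $f$ on $[0,1]$ with $f(0)=\eps$. Extend $f$ linearly beyond $1$.

Apply \eqref{eq:G} to $F(x)=f(x\sqrt{\eps/M})/\eps$, and put $g(x)=c\,\eps^{3/2}G(x\sqrt{M/\eps})$. For a small absolute $c>0$, we have $|g'''|\le1$, $g''(0)=0$ and $|g|\le\sqrt\eps\,|f|$. Place $\pm g$ on the chosen side and zero on the other. This is a member of $\cL^*$, so for an absolute $c'>0$,
\[
\omega_L\big(\delta\sqrt{\omega_U(\delta)}\big)\ge c'\,\omega_U(\delta)^{3/2}.
\]
If $\omega_L(\delta)=O(\delta^{2a})$, it follows that $\omega_U(\delta)^{3/2-a}=O(\delta^{2a})$. Hence $a_U\ge2a_L/(3-2a_L)$.

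\medskip\noindent\emph{The example.}
Write $a=3/(6+\theta)$ with $\theta>0$, and let $e_j=4^{-j!}$. For each $j\ge2$, let $P$ give mass proportional to $e_{j-1}^\theta$ to each of the points $\pm e_j$ and $\pm2e_j$. Constants below depend only on $\theta$.

For $m\in\cL^*$, the function $f(x)=m(x)-m(-x)$ has $f''(0+)=0$. So $\tau(m)=2f(e_j)-f(2e_j)+O(e_j^3)$, and
\[
\omega_L(\delta)\le C\big(e_j^3+\delta\,e_{j-1}^{-\theta/2}\big)\qquad\text{for all }j\ge2 .
\]
For small $\delta$, choose $j$ with $e_j\le\delta^{2/(6+\theta)}<e_{j-1}$. This gives $\omega_L(\delta)=O(\delta^{6/(6+\theta)})$, so $a_L\ge a$.

Next, let $m_j$ vanish on $x<0$, and for $x\ge0$ put
\[
m_j(x)=c\,e_{j-1}(x-e_j)(x-2e_j)\,\chi(x/e_{j-1}).
\]
For a small constant $c$, every $m_j$ lies in $\cU^*$. It vanishes at all atoms outside $(0,e_j)$. The atoms inside have total mass $O(e_j^\theta)$, and $|m_j|\le m_j(0)$ there. Since $e_{j-1}=e_j^{1/j}$,
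\[
\tau(m_j)=e_j^{2+o(1)},\qquad\|m_j\|_P\le e_j^{2+\theta/2+o(1)} .
\]
Hence $a_U\le2/(4+\theta)=2a/(3-2a)$. The map $a\mapsto2a/(3-2a)$ is strictly increasing, so the general inequality forces equality for both exponents. \qed

\subsection{Proof of Proposition~\ref{prop:general}}

Let $S=S_{k-1}\cdots S_{d+1}$. Since $(S_jf)^{(i)}(0)=\frac{j-i}{i+j+1}f^{(i)}(0)$, we have $Sf(0)=\frac{d+1}kf(0)$, and the derivatives of $Sf$ of orders $d+1,\dots,k-1$ vanish at $0$. Since $A_iA_j=(A_i-A_j)/(j-i)$, there is a polynomial $\kappa$ with
\[
Sf(x)=\pm f(x)+\int_0^1\kappa(u)f(ux)\,du .
\]
Put $f_d=f$, $f_j=S_jf_{j-1}$ and $\alpha_j=A_jf_{j-1}(1)$. Then $f_j(1)+f_{j-1}(1)=(2j+1)\alpha_j$, and \eqref{eq:hardy} gives $\sum_j(2j+1)\alpha_j^2\le\int_0^1f^2$. As $\sum_j(2j+1)\le k^2$, Cauchy--Schwarz yields
\[
\Big|\int_0^1\kappa f\Big|\le\sum_j(2j+1)|\alpha_j|\le k\Big(\int_0^1f^2\Big)^{1/2}.
\]
So $\int_0^1\kappa^2\le k^2$, and
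\[
\|(Sf)^{(k)}\|_\infty\le\Big(1+\frac k{\sqrt{2k+1}}\Big)\|f^{(k)}\|_\infty\le k\|f^{(k)}\|_\infty .
\]
Let $g(x)=\frac k{d+1}Sf(k^{-2/k}x)$. Then $g(0)=f(0)$ and $\|g^{(k)}\|_\infty\le\|f^{(k)}\|_\infty$. For nonincreasing $w$, a change of variables gives $\|g\|_w\le k^{1/k}\frac k{d+1}\|f\|_w$. The upper bound now follows as in the proof of Theorem~\ref{thm:main}.

For the lower bound, let $\nu$ have density $1$ on $[0,1]$ and $M$ on $[-1,0)$. Expanding in Legendre polynomials shows that the maximum of $f(0)^2/\int_0^1f^2$ over polynomials of degree at most $i$ is $(i+1)^2$. This is also the variance of the least squares intercept. By \eqref{eq:dual}, every pair attainable with an unrestricted effect has $s\ge k$.

With an effect of degree $d$, fit a polynomial of degree $k-1$ on the left, subtract it on the right, and take the intercept of a fit of degree $d$ there. This estimator is unbiased when $\mu_0$ is a polynomial of degree less than $k$, so its worst-case bias is finite. Its variance is $(d+1)^2+O(1/M)$. Let $M\to\infty$. \qed

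\section{Supporting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Suppose that $\hat\tau$ attains $(b,s)$. The submodel $\{tm:|t|\le1\}$ has Fisher information $\|m\|_\nu^2$. The information inequality gives $|\frac d{dt}\E_{tm}\hat\tau|\le s\|m\|_\nu$. Integrating over $[-1,1]$ yields $2\tau(m)-2b\le2s\|m\|_\nu$.

Conversely, assume \eqref{eq:dual}. In $L^2(\nu)\times\R$, the convex set $\{(m,\tau(m)):m\in\cF\}$ is disjoint from the open convex set $\{(f,t):t>b+s\|f\|_\nu\}$. The latter projects onto all of $L^2(\nu)$, so a separating hyperplane is not vertical. There is thus $\gamma\in L^2(\nu)$ with
\[
\tau(m)-\langle\gamma,m\rangle_\nu\le b+s\|f\|_\nu-\langle\gamma,f\rangle_\nu\qquad\text{for all }m\in\cF,\ f\in L^2(\nu).
\]
It follows that $\|\gamma\|_\nu\le s$. Taking $f=0$ and using $\cF=-\cF$ shows that $Y(\gamma)$ has absolute bias at most $b$.
\end{proof}

In the next two lemmas, $g$ and $\psi$ are as in Section~\ref{sec:formal}. We write $z=(z_0,\dots,z_5)=(\psi,\psi',\psi'',g,g',g'')$, with indices modulo $6$. Where no entry vanishes, $N(t)$ is the number of indices $i$ with $z_i(t)z_{i+1}(t)<0$. This number is even.

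\begin{lemma}\label{lem:sign}
The minimizer $g$ exists and is unique. It satisfies $g'''=B\sign\psi$ wherever $\psi\ne0$, and $\psi'(0)=0>\psi''(0)$. Moreover, for $t\in(0,L)$:
\begin{enumerate}
\item[(a)] if no entry of $z(t)$ vanishes, then $N(t)=4$;
\item[(b)] if $z(t)\neq0$ and $z_i(t)=0$, then $z_{i-1}(t)z_{i+1}(t)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\eps\ge0$, minimize $\|g\|_w^2+\eps\int_0^L(g''')^2$ over $\cG$. A bound on $\|g\|_w$ bounds $g'(0)$, so sublevel sets are compact in $C^2[0,L]$. The objective is lower semicontinuous and strictly convex, so it has a unique minimizer $g_\eps$. Since $\|g_\eps\|_w^2\le\|g_0\|_w^2+\eps B^2L$, compactness gives $g_\eps\to g_0=g$ in $C^2$. Define $\psi_\eps$ from $g_\eps$ by \eqref{eq:psi}. Then also $\psi_\eps\to\psi$ in $C^2$.

By \eqref{eq:parts}, the first-order condition is
\[
\psi_\eps'(0)\big(f'(0)-g_\eps'(0)\big)+\int_0^L(\eps g_\eps'''-\psi_\eps)(f'''-g_\eps''')\ge0\qquad\text{for all }f\in\cG .
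\]
The number $f'(0)$ and the function $f'''$, with values in $[-B,B]$, can be chosen freely. Hence $\psi_\eps'(0)=0$. For $\eps>0$, $g_\eps'''$ is $\psi_\eps/\eps$ truncated to $[-B,B]$. For $\eps=0$, $g'''=B\sign\psi$ where $\psi\neq0$. Another use of \eqref{eq:parts} gives $-\psi''(0)=\|g\|_w^2+B\int|\psi|>0$.

For each $\eps\ge0$, form $z$ from $(g_\eps,\psi_\eps)$. Then $z_i'$ has the sign of $z_{i+1}$ almost everywhere on the set where $z_{i+1}\ne0$. Consider a point $t$ with $z(t)\neq0$, and work backwards through the cycle from a nonzero entry. Every entry has a constant nonzero sign just to the right of $t$, and likewise just to the left. An entry that vanishes at $t$ has the sign of its successor on the right, and the opposite sign on the left.

Take a maximal cyclic run of $r\ge1$ entries that vanish at $t$. The $r+1$ adjacent pairs that meet this run contain at most one sign change on the right, and at least $r$ on the left. The counts agree only if $r=1$ and the two neighboring entries have opposite signs. So $N(t+)\le N(t-)$, and equality implies the conclusion of (b).

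Let $\eps>0$. Then $|z'|\le C|z|$ and $z(0)\ne0$, so $z$ never vanishes, by Gr\"onwall's inequality. Its entries therefore have finitely many zeros, and $N$ is nonincreasing. Since $z_1(0)=z_5(0)=0$, we have $N(0+)\le4$. Since $z_0,z_1,z_2$ vanish at $L$, we have $N(L-)\ge3$. As $N$ is even, it equals $4$ throughout.

Letting $\eps\to0$ proves (a). For $\eps=0$ we then have $N(t-)=N(t+)$ whenever $z(t)\ne0$, which proves (b).
\end{proof}

\begin{lemma}\label{lem:turn}
Rescale $g$, $\psi$ and $w$ so that $B=1$. Suppose that $0<t<L$, that $\psi(t)=0$, and that $\psi>0$ just to the left of $t$. Then $c=g''(t)$ is positive, and $\psi$ is negative between $t$ and a next zero $t'\le L$. Moreover:
\begin{enumerate}
\item[(a)] If $t'=L$, then $g(L)\ge0$. If $t'\le t+c$, then $t'=L$ and $g'(L)\ge0$.
\item[(b)] We have $g'(t)\ge-c^2/2$ and $g(t)\le\frac c2\max\{-g'(t),0\}$.
\end{enumerate}
The same statements hold with $(-g,-\psi)$ in place of $(g,\psi)$.
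\end{lemma}

\begin{proof}
We use only the differential relations and parts (a) and (b) of Lemma~\ref{lem:sign}. These are unchanged by rescaling and by a change of sign.

If $z(t)=0$, integrating $g'''=1$ backwards gives the signs $(+,-,+,-,+,-)$ just to the left of $t$. This has six changes, so $z(t)\ne0$. Lemma~\ref{lem:sign}(b) now gives $g''(t)\psi'(t)<0$. Since $\psi'(t)\le0$, we get $\psi'(t)<0$ and $c>0$. Thus $\psi<0$ on an interval $(t,t')$, on which
\begin{equation}\label{eq:gprime}
g''(t+s)=c-s,\qquad g'(t+s)=g'(t)+cs-\tfrac12s^2 .
\end{equation}

(a) Suppose that $t'=L$. The cubic $g$ has a constant sign just to the left of $L$. By \eqref{eq:psi} and $\psi<0$, the first four signs of $z$ there are $(-,+,-,+)$. So $g(L)\ge0$.

If $t'<L$, the preceding paragraph's argument for $c>0$, applied at $t'$ with signs reversed, gives $g''(t')<0$, that is, $t'>t+c$. Hence $t'\le t+c$ implies $t'=L$. In that case $g''>0$ just to the left of $L$, and $N=4$ forces $g'>0$ there.

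(b) There is a point $x_1\in(t,t')$ with $x_1\le t+c$ and $g'(x_1)>0$. If $t'\le t+c$, we have just seen this. Otherwise take $x_1=t+c$, where $g''=0$, so that $g'\psi<0$ by Lemma~\ref{lem:sign}(b). By \eqref{eq:gprime}, $g'(t)+c^2/2\ge g'(x_1)>0$.

The second inequality is trivial unless $g(t)>0$. In that case the signs just to the left of $t$ have the form $(+,-,\ast,+,\ast,+)$, and $N=4$ forces $g'<0$ there. Lemma~\ref{lem:sign}(b) excludes $g'(t)=0$, so $g'(t)<0$. Hence $g'$ vanishes at some $t+s_0\in(t,x_1)$. At that point $g''>0$, so $g<0$ by Lemma~\ref{lem:sign}(b). Since $-g'$ is convex on $[t,t+s_0]$ and $s_0<c$,
\[
g(t)<\int_t^{t+s_0}(-g')\le\tfrac12s_0|g'(t)|\le\tfrac c2|g'(t)| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:transfer}
In the setting of Theorem~\ref{thm:sample}, let $\bar\nu_n$ have density $n\pi/\sigma^2$. Then $R(\cF,\nu_n)/R(\cF,\bar\nu_n)\to1$ in probability, uniformly over $\cF\in\{\cU_B,\cL_B\}$ and $0<B\le\bar B$.
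\end{lemma}

\begin{proof}
Divide each side of the cutoff into cells of length $\Delta=1/\lceil n^{1/5}\rceil$. For $m\in\cU_{\bar B}$, let $\tilde m$ be a quadratic Taylor approximation on each cell. Both norms of $m-\tilde m$ are $O(\sqrt n\Delta^3)=o(1)$, uniformly in $m$.

Let $D_n=O_p(n^{-1/2})$ be the largest difference between the empirical and true distribution functions. On a cell $I$, integration by parts and the equivalence of norms on quadratics give
\[
\Big|\int_I\tilde m^2\,d(\nu_n-\bar\nu_n)\Big|\le CnD_n\sup_I\tilde m^2\le C'\,\frac{D_n}\Delta\int_I\tilde m^2\,d\bar\nu_n .
\]
Since $D_n/\Delta=o_p(1)$, there are variables $\eta_n=o_p(1)$ such that each of $\|m\|_{\nu_n}$ and $\|m\|_{\bar\nu_n}$ is at most $\eta_n$ plus $1+\eta_n$ times the other, for all $m\in\cU_{\bar B}$. By Lemma~\ref{lem:dual}, if $(b,s)$ is attainable in one design, then $(b+\eta_ns,(1+\eta_n)s)$ is attainable in the other. Continuity, homogeneity and positivity of $Q$ give
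\[
\sup_{(b,s)\neq0}\frac{Q(b+\eta s,(1+\eta)s)}{Q(b,s)}\to1\qquad\text{as }\eta\to0 ,
\]
which completes the proof.
\end{proof}

\end{document}
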